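# Limits of Extreme Classical Dual-Feasible Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous classical Dual-Feasible Functions are uniform limits of extreme ones. They are the maximal functions whose slope is at most twice the slope at the origin wherever no nontrivial additivity relation holds. In contrast to the Gomory–Johnson model and to general Dual-Feasible Functions, they form a nowhere dense set. The same condition describes the continuous limit shapes of master knapsack facets. We also disprove a conjecture of Köppe and Wang on 2-slope functions.

## 1 Introduction

A *classical Dual-Feasible Function* (cDFF) is a map $\phi\colon[0,1]\to[0,1]$ such that $\sum_i\phi(x_i)\le1$ for every finite family with $\sum_i x_i\le 1$. These functions give bounds for bin packing and valid inequalities for knapsack constraints; see the monograph [1]. A cDFF is *maximal* if no other cDFF dominates it. The maximal cDFFs form a convex set $\mathcal M$, whose extreme points are called *extreme* cDFFs. *General* DFFs are defined in the same way on $\mathbb R$.

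Köppe and Wang [7] converted Gomory–Johnson functions into DFFs and gave an extremality test based on additive faces. They also enumerated the vertices of the polytope $\Phi_C(q)$ of continuous piecewise linear maximal cDFFs with breakpoints in $B_q=\frac1q\mathbb Z\cap[0,1]$. By a theorem of Aráoz [2], these vertices are the nontrivial facets of the master knapsack polytope $\operatorname{conv}\{z\in\mathbb Z^q_+ : \sum_i iz_i\le q\}$. For $q=31$ there are already 91761 of them. We ask which shapes these vertices, and the extreme cDFFs, can take in the limit.

In the neighboring models there is no restriction. Basu, Hildebrand, and Molinaro [4] proved that 2-slope extreme functions are dense in the continuous minimal Gomory–Johnson functions with rational right-hand side. Lebair and Basu [10] extended density to several rows. Köppe and Wang [8, 9] proved it for continuous restricted maximal general DFFs. A failure of density is known for a different model, the continuous relaxation with at least three rows [4, Theorem 1.5].

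The one-row proofs rest on 2-slope theorems, in which one slope is controlled from the right of the origin and the other from the left. A cDFF has nothing to the left of the origin, and a 2-slope maximal cDFF need not be extreme [7]. We know of no earlier description of the limits of extreme cDFFs.

In Section 2 we give a necessary and sufficient condition that applies to every continuous maximal cDFF. For piecewise linear functions it can be read off the diagram of additive faces. In Section 3 we show that continuous 2-slope extreme functions suffice as approximants under a global slope bound. There we also refute the conjecture at the end of [7].

## 2 Approximation by extreme functions

A *triple* is a point $(x,y,z)\in[0,1]^3$ with $x+y+z=1$. It is *proper* if its entries are positive. Every $\phi\in\mathcal M$ satisfies $\phi(x)+\phi(y)+\phi(z)\le1$ on triples, and a triple is *additive* if equality holds.

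Call $x\in(0,1)$ *free* if neither $x$ nor $1-x$ is an entry of a proper additive triple. In other words, $x$ is none of $a$, $b$, $a+b$ in any relation $\phi(a)+\phi(b)=\phi(a+b)$ with $a,b>0$ and $a+b<1$. Let $F(\phi)$ be the set of free points.

The limit $\sigma=\sigma(\phi)=\lim_{t\downarrow0}\phi(t)/t$ always exists (Appendix A). For continuous $\phi$, let $\mu_\phi$ be the measure with $\mu_\phi([a,b])=\phi(b)-\phi(a)$. We write $|A|$ for Lebesgue measure. Distances between functions are taken in the supremum norm.

**Theorem 2.1.** *For a continuous maximal cDFF $\phi$, the following are equivalent.*

*(i) $\phi$ is a limit of extreme cDFFs.*

*(ii) $\phi$ is a limit of extreme cDFFs that are step functions with rational breakpoints and values.*

*(iii) The distance from $\phi$ to the vertex set of $\Phi_C(q)$ tends to $0$ as $q\to\infty$.*

*(iv) $\mu_\phi(A)\le 2\sigma|A|$ for every Borel set $A\subseteq F(\phi)$.*

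*If (iv) fails, the distance in (iii) is bounded away from $0$ for all large $q$.*

*Outline of the proof.* The complete proof is in Appendix C.

Near a free point, a function $\psi$ close to $\phi$ can be additive only across short intervals on which its average slope is about $\sigma$. A union of intervals can be covered with overlap at most two. Hence such intervals account for growth at a rate of at most about $2\sigma$. Any further growth can be redistributed, so $\psi$ is not extreme.

Conversely, round $\phi$ to a step function with equal jumps. Where the slope is below $2\sigma$, two consecutive steps are together longer than the first step. Additivity then forces the jump between them to equal the first jump. Near the points that are not free, we move the jumps slightly until most of them satisfy exact additivity relations. A second, finer rounding ties these jumps to the first one as well. An extreme point that maximizes the first jump over the resulting face is then close to $\phi$.

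**Corollary 2.2.** *Let $\phi$ be a continuous maximal cDFF.*

*(i) Suppose $\phi$ is piecewise linear, and consider the additive faces of the complex $\Delta\mathcal P$ of [7] that meet the open triangle $\{x,y>0,\ x+y<1\}$. Then $\phi$ is a limit of extreme cDFFs if and only if every piece of slope greater than $2\sigma$ lies in the union of the projections of these faces to $x$, $y$, and $x+y$.*

*(ii) Suppose $\phi$ has no proper additive triple. Then $\phi$ is a limit of extreme cDFFs if and only if it is Lipschitz with constant $2\sigma$.*

*(iii) The continuous limits of extreme cDFFs form a nowhere dense subset of the continuous maximal cDFFs.*

*Proof.* In (i), the union of the projections is a finite union of points and closed intervals. It differs from the complement of $F(\phi)$ by a finite set. In (ii), $F(\phi)=(0,1)$. So both parts restate Theorem 2.1.

For (iii), the set in question is closed, so it suffices to approximate $\phi$ from outside it. Let $0<\alpha<1$. Put $\chi(t)=(2t)^{1+\alpha}/2$ on $[0,\frac12]$ and $\chi(1-t)=1-\chi(t)$. Then $\chi'(t)$ is a strictly increasing function of $\min(t,1-t)$. For a proper triple with $x\le y\le z$, this gives
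$$\chi(x+y)-\chi(y)>x\chi'(x)>\chi(x).$$
Hence $\chi$ is maximal and has no proper additive triple. The maximal function $\chi\circ((1-\alpha)\phi+\alpha\,\mathrm{id})$ has none either, and its slope at the origin is $0$. By (ii) it is not a limit of extreme cDFFs. It tends to $\phi$ as $\alpha\to0$. ∎

**Example 2.3.** For $0<c\le1$, let $\phi_c(x)=(1-c)x+c(3x^2-2x^3)$. On triples,
$$1-\phi_c(x)-\phi_c(y)-\phi_c(z)=6c\,xyz .$$
So $\phi_c$ is maximal and has no proper additive triple. Its slope is $1-c$ at the origin, and its largest slope is $1+c/2$. Therefore $\phi_c$ is a limit of extreme cDFFs, or of master knapsack facets, exactly when $c\le 2/5$.

The theorem also applies to the conversion of [7].

**Corollary 2.4.** *Let $\pi$ be a continuous piecewise linear minimal Gomory–Johnson function with right-hand side $b>0$, largest slope $s_+$, and smallest slope $-s_-$. For $0<\lambda<1/s_+$, consider the maximal cDFF*
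$$\phi_\lambda(x)=\frac{bx-\lambda\pi(bx)}{b-\lambda}.$$
*It is a limit of extreme cDFFs if $b>2$ or if $\lambda\le 1/(2s_++s_-)$. If $1<b<2$ and $\pi$ is the Gomory mixed-integer function, this bound on $\lambda$ is also necessary.*

*Proof.* If $b>2$, periodicity of $\pi$ makes $(x,\frac1b,1-x-\frac1b)$ a proper additive triple for $0<x\le\frac12$. So no point is free.

For any $b$, the ratio of the largest slope of $\phi_\lambda$ to $\sigma$ is $(1+\lambda s_-)/(1-\lambda s_+)$. It is at most $2$ exactly under the stated bound on $\lambda$.

In the last case, put $a=1-1/b$. Then $\phi_\lambda=\sigma\,\mathrm{id}+(1-\sigma)\rho$, where $\rho$ rises linearly from $0$ at $a$ to $1$ at $1-a$ and is constant elsewhere. A proper triple with an entry in $(a,1-a)$ satisfies $\sum_i\max(x_i-a,0)<1-2a$, so it is not additive. Thus the steepest piece consists of free points. ∎

## 3 Approximation by 2-slope functions

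The approximants in Theorem 2.1 are discontinuous. Under a global slope bound, they can be chosen of the same kind as in [4, 8].

**Theorem 3.1.** *Every maximal cDFF that is Lipschitz with constant $2\sigma$ is a limit of continuous 2-slope extreme cDFFs with rational breakpoints.*

The proof is in Appendix D. By Corollary 2.2(ii), the constant $2$ cannot be increased. For functions without proper additive triples, the 2-slope extreme functions therefore approximate everything that extreme functions approximate. We do not know whether this is true for all continuous maximal cDFFs.

Köppe and Wang [7, Appendix F] conjectured that a continuous 2-slope maximal cDFF is extreme whenever one slope is $0$ and no interval is uncovered. By Corollary 2.2(i), such a function is a limit of extreme cDFFs. It need not be extreme itself.

**Proposition 3.2.** *There is a non-extreme continuous 2-slope maximal cDFF, with one slope $0$, each of whose pieces is a projection of a two-dimensional additive face.*

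*Proof.* Let $R_a=[\frac{2a-1}{89},\frac{2a}{89}]$, and put
$$A_1=\{5,10,15,20,25,30,35,40\},\qquad A_2=\{11,22,23,34\}.$$
Let $S_j$ be the continuous function from $0$ to $1$ that rises linearly by the same amount on each $R_a$ with $a\in A_j$ and is constant elsewhere.

Both sequences $\frac1{45}(0,A_j,45)$ are ladders in the sense of Appendix B. For $j=1$ this is clear. For $j=2$ it amounts to $11+11+23\ge45$ and $11+22+22\ge45$. By Lemma B.1 with $w=\frac1{89}$, both $S_1$ and $S_2$ are maximal. Thus $S=\frac23S_1+\frac13S_2$ is maximal and not extreme. Its slope is $\frac{89}{12}$ on all twelve intervals $R_a$ and $0$ elsewhere.

Every flat piece $I$ is covered by the additive face $\{x\in I_0,\ y\in I,\ x+y\in I\}$, where $I_0$ is the first flat piece.

For the steep pieces, let $(a,b,c)$ be one of $(5,5,35)$, $(5,15,25)$, $(11,11,23)$. The ranks of these entries in $A_1\cup A_2$ are $(1,1,11)$, $(1,4,8)$, $(3,3,7)$, and each has sum $13$. Hence all triples
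$$\tfrac1{89}(2a-d_1,\ 2b-d_2,\ 2c-d_3),\qquad d_i\ge0,\quad d_1+d_2+d_3=1,$$
are additive for $S$. These triples and their permutations give two-dimensional additive faces. The faces project onto $R_a,R_b,R_c$ and $R_{45-a},R_{45-b},R_{45-c}$. All twelve steep pieces occur. ∎

## A Background on maximal functions

**Theorem A.1** ([1, Theorem 2.1]). *A function $\phi\colon[0,1]\to[0,1]$ is a maximal cDFF if and only if it is superadditive, $\phi(0)=0$, and $\phi(x)+\phi(1-x)=1$ for all $x$.*

Given the symmetry condition, superadditivity is equivalent to the inequality $\phi(x)+\phi(y)+\phi(z)\le1$ on triples. Maximal cDFFs are nondecreasing. They are closed under convex combination and composition [1, Section 2.3].

For $X=[0,1]$ or $X=B_q$, let $\mathcal M(X)$ be the set of functions $X\to[0,1]$ that satisfy the three conditions of Theorem A.1. Restriction and linear interpolation identify $\mathcal M(B_q)$ with $\Phi_C(q)$ [7, Appendix F].

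For $\phi\in\mathcal M$ and $0<t<d\le1$ we have $\phi(d)\ge\lfloor d/t\rfloor\phi(t)$. Hence
$$\frac{\phi(t)}t\le\frac{\phi(d)}{d-t}.\tag{1}$$
So the limit $\sigma$ exists and equals $\inf_d\phi(d)/d\le 1$. By superadditivity, every difference quotient of $\phi$ is at least $\sigma$.

For $m\ge2$, the function of Fekete and Schepers [6] is
$$u_m(t)=\begin{cases}t&\text{if } mt\in\mathbb Z,\\ \lfloor mt\rfloor/(m-1)&\text{otherwise.}\end{cases}$$
It is maximal. Indeed, it is symmetric, and $u_m(t)\le\lfloor mt\rfloor/(m-1)$ for all $t$. If a triple has an entry outside $\frac1m\mathbb Z$, then the three numbers $\lfloor mt\rfloor$ sum to at most $m-1$.

**Interval Lemma** (see [3]). *Let $I,J$ be nondegenerate compact intervals. If bounded functions satisfy $f_1(x)+f_2(y)=f_3(x+y)$ on $I\times J$, then they are affine, with a common slope, on $I$, $J$, and $I+J$ respectively.*

Throughout, $\omega$ denotes the modulus of continuity of $\phi$.

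## B Ladders and the functions they generate

A *ladder* of order $n\ge3$ is a sequence $0=\gamma_0<\gamma_1<\dots<\gamma_n=1$ such that
$$\gamma_i+\gamma_{n-i}=1,\qquad \gamma_a+\gamma_b+\gamma_c\ge1\quad\text{whenever } a+b+c=n .$$
Given the first condition, the second is equivalent to $\gamma_{a+b}\le\gamma_a+\gamma_b$.

We call $(a,b,c)$ a *tight triple* if $a,b,c\ge1$, $a+b+c=n$, and $\gamma_a+\gamma_b+\gamma_c=1$. A level $i\in\{1,\dots,n-1\}$ is

- *tight* if $i$ or $n-i$ is an entry of a tight triple;
- *wide* if $\gamma_{i+1}-\gamma_{i-1}>\gamma_1$;
- *bad* if it is neither tight nor wide.

Ladders with prescribed tight triples and wide levels are described by rational linear equations and inequalities. So any ladder can be moved arbitrarily little to a rational ladder that retains its tight triples and wide levels.

Put $N=n-1$ and $\nu=\min_i(\gamma_i-\gamma_{i-1})$. Choose $w>0$ with $2w\le(1+w)\nu$; this implies $w\le1/N$. Define
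$$r_i=(1+w)\gamma_i,\qquad \ell_i=r_i-w .$$
The *risers* are the intervals $[\ell_i,r_i]$ for $1\le i\le N$. The *treads* are the intervals $[r_i,\ell_{i+1}]$ for $0\le i\le N$, and they have positive length. The *staircase* $S$ is the continuous function that equals $i/N$ on tread $i$ and is affine on each riser. Equally spaced ladders give the Burdet–Johnson functions $\phi_{BJ,1}$ of [1].

**Lemma B.1.** *(a) $S$ is maximal.*

*(b) Let $(a,b,c)$ be a tight triple, and let $d_1,d_2,d_3\ge0$ have sum $1$. Then $(r_a-wd_1,\,r_b-wd_2,\,r_c-wd_3)$ is an additive triple of $S$.*

*(c) For every $\phi\in\mathcal M$, we have $\|S-\phi\|\le\max_i|\phi(\gamma_i)-i/n|+2/n$.*

*Proof.* Symmetry follows from $r_i+\ell_{n-i}=1$. For every $x$ we can write $S(x)=(i-d)/N$ with $i\in\{0,\dots,N\}$, $0\le d<1$, and $x\ge r_i-wd$. Do this for the three entries of a triple, with indices $i,j,k$ and $D=d_1+d_2+d_3<3$. Then
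$$(1+w)(\gamma_i+\gamma_j+\gamma_k)\le1+wD .$$
If $i+j+k>n$, the left side is at least $(1+w)(1+\nu)\ge1+3w$, which is impossible. If $i+j+k=n$, the inequality gives $D\ge1$. So $i+j+k-D\le N$ in every case, which proves (a).

In (b), the entries sum to $(1+w)-w=1$, and the values sum to $(n-1)/N=1$.

For (c), note that $\gamma_i$ lies in riser $i$ for $1\le i\le N$. So on $[\gamma_i,\gamma_{i+1}]$ we have $S\ge(i-1)/n$ and $\phi\le\phi(\gamma_{i+1})$. This bounds $\phi-S$, and symmetry bounds $S-\phi$. ∎

The next lemma starts from a step function with equal jumps. On a grid, such functions are closely related to the $1/k$-inequalities of [5, 11].

**Lemma B.2.** *Let $f\in\mathcal M$ be continuous and strictly increasing, and let $m\ge3$. Then $y_k=f^{-1}(k/m)$ is a ladder of order $m$.*

*Let $X=[0,1]$, or $X=B_q$ with $q$ large enough. Then $\mathcal M(X)$ has a rational-valued extreme point $\xi$ that takes a constant value $v_k$ on each set $X\cap(y_k,y_{k+1})$. With $h_k=v_k-v_{k-1}$, it has the following properties.*

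*(a) $v_0=0$, $h_1\ge1/m$, and $h_k=h_{m-k}\ge0$.*

*(b) If $k$ is wide for the ladder $y$, then $h_k=h_1$.*

*(c) If $(a,b,c)$ is a tight triple of $y$, then $v_a+v_b=v_{a+b}$ and $h_a=h_b=h_c$.*

*Proof.* Suppose $a+b+c=m$ and $y_a+y_b+y_c<1$. Increasing one entry would give a triple on which $f$ sums to more than $1$. So $y$ is a ladder.

Let $\psi=u_m\circ f\in\mathcal M$. It equals $k/(m-1)$ on $(y_k,y_{k+1})$. Let $Q$ be the set of $\xi\in\mathcal M(X)$ that

- are constant on each $X\cap(y_k,y_{k+1})$,
- vanish on $X\cap[0,y_1)$, and
- are additive on all triples in $X^3$ that are additive for $\psi$.

These conditions turn inequalities valid on $\mathcal M(X)$ into equations. So $Q$ is a face of $\mathcal M(X)$, and it contains $\psi|_X$. Its members are determined by finitely many values, subject to finitely many distinct integer linear constraints. Thus $Q$ is a rational polytope.

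Let $\xi$ be a vertex of $Q$ that maximizes $v_1$. It is extreme in $\mathcal M(X)$, and $h_1=v_1\ge1/(m-1)$. Symmetry gives $v_k+v_{m-1-k}=1$, and (a) follows.

For $a,b\ge0$ with $a+b<m$, we claim that
$$y_a+y_b<y_{a+b+1}\ \Longrightarrow\ v_a+v_b=v_{a+b}.\tag{2}$$
Choose $x,x'\in X$ slightly larger than $y_a,y_b$ respectively. On the grid this is possible, for all the finitely many pairs $(a,b)$, once $q$ is large. Then $x+x'\in(y_{a+b},y_{a+b+1})$. So $\psi(x)+\psi(x')=\psi(x+x')$, and $\xi$ satisfies the same equation. This proves (2).

Part (b) is (2) for the pair $(k-1,1)$.

In (c) we have $y_a+y_b=y_{a+b}$, so (2) applies to $(a,b)$, $(a-1,b)$, and $(a,b-1)$. Subtracting the resulting equations gives $h_a=h_b=h_{a+b}=h_c$. ∎

**Lemma B.3.** *Let $\gamma$ be a rational ladder of order $n$ in which level $1$ is tight and $\beta$ levels are bad. Let $S$ be its staircase for a sufficiently small rational $w$. For $X=[0,1]$, and for $X=B_q$ with $q$ large enough, $\mathcal M(X)$ has an extreme point $\xi$ with*
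$$|\xi-S|\le(\beta+2)/N\quad\text{on }X.$$
*For $X=[0,1]$, it is a step function with rational breakpoints and values.*

*Proof.* Take $w$ so small that, for every wide level $i$,
$$r_i\le r_{i-1}+r_1<\ell_{i+1}.\tag{3}$$
The first inequality is subadditivity of the ladder. The second follows for small $w$ from $\gamma_{i-1}+\gamma_1<\gamma_{i+1}$.

Put $f=(1-\frac1N)S+\frac1N\mathrm{id}$. Choose $m$ so that $f$ maps all endpoints of risers into $\frac1m\mathbb Z$, and apply Lemma B.2. The points $y_k$ are rational.

Write $h=h_1$ and $k_i=mf(r_i)$ for $0\le i\le N$. Riser $i$ contains exactly the points
$$y_{k_i-t}=r_i-wt/p,\qquad 0\le t\le p,$$
where $p=m\bigl((1-\frac1N)\frac1N+\frac wN\bigr)\le m/N$.

*Treads.* Suppose $0<k<m$ and $y_k$ lies in a tread. Then one of $y_{k\pm1}$ lies in the same tread, at distance $N/m=y_1$. So $k$ is wide for $y$, and $h_k=h$.

*Tight levels.* Let $(a,b,c)$ be a tight triple of $\gamma$. By Lemma B.1(b), $(k_a-t,\ k_b-p+t,\ k_c)$ is a tight triple of $y$ for $0\le t\le p$. Since $y_{k_c}=r_c$ lies in a tread, Lemma B.2(c) gives $h_k=h$ for all $y_k$ in riser $a$. By symmetry the same holds in riser $n-a$. Hence every tight level $i$ satisfies
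$$v_{k_i}-v_{k_{i-1}}=(k_i-k_{i-1})h.\tag{4}$$
In particular, $v_{k_1}=k_1h$.

*Wide levels.* Let $i\ge2$ be wide. By (3), $S(r_{i-1})+S(r_1)=S(r_{i-1}+r_1)$, and the same holds for $f$. So $r_{i-1}+r_1=y_k$, where $k=k_{i-1}+k_1<m$. Lemma B.2(c) gives $v_k=v_{k_{i-1}}+k_1h$. Since $y_k$ lies in tread $i$, we also have $v_k-v_{k_i}=(k-k_i)h$. Thus (4) holds for $i$.

*Bad levels.* Counting only the jumps in tread $i-1$ gives $v_{k_i}-v_{k_{i-1}}\ge(k_i-k_{i-1}-p)h$.

Summing these relations and using $h\ge1/m$, we get
$$v_{k_i}\ge\frac{k_i-\beta p}m\ge f(r_i)-\frac\beta N\ge\frac{i-1-\beta}N .$$
For $x\in X$ with $r_i<x\le r_{i+1}$, we have $\xi(x)\ge v_{k_i}$ and $S(x)\le(i+1)/N$. So $S-\xi\le(\beta+2)/N$ on $X$. Symmetry gives the same bound for $\xi-S$. ∎

## C Detailed proof of Theorem 2.1

### C.1 Necessity

The covering argument below is the classical one behind the Hardy–Littlewood maximal inequality on the line.

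**Proposition C.1.** *Suppose (iv) fails. Then there is $\varepsilon>0$ with the following property. Every $\psi\in\mathcal M$ with $\|\psi-\phi\|<\varepsilon$ is the midpoint of two maximal cDFFs that differ at every point of some interval of length $\varepsilon$.*

*Proof.* **Step 1: constants depending only on $\phi$.** Both $\mu_\phi$ and $F(\phi)$ are invariant under $x\mapsto1-x$, and $\mu_\phi$ has no atoms. By inner regularity, there are a compact set $A\subseteq F(\phi)\cap(0,\frac12)$ and numbers $\sigma<\sigma_0<\sigma_1$ with $\mu_\phi(A)>2\sigma_1|A|$.

Write $A_r$ for the closed $r$-neighborhood of $A$. Fix $d$ with $\phi(d)/d<\sigma_0$. Then fix $\delta\in(0,d)$ so small that
$$\frac{\phi(d)}{d-\delta}<\sigma_0,\qquad A_{2\delta}\subseteq(0,\tfrac12),\qquad 2c:=\mu_\phi(A)-2\sigma_1|A_{2\delta}|>0 .$$

The entries of the additive triples of $\phi$ in $[\delta,1]^3$ form a compact set disjoint from $A\cup(1-A)$. So there are $r\in(0,\delta)$ and $\tau\in(0,1)$ such that
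$$1-\phi(x)-\phi(y)-\phi(z)\ge2\tau$$
for every triple in $[\delta,1]^3$ with an entry in $A_r\cup(1-A_r)$. The set $A_r$ is a union of finitely many disjoint closed intervals $J_1,\dots,J_k\subseteq(\delta,\frac12)$.

For $I=[x,x']$, write $\psi[I]=[\psi(x),\psi(x')]$. Choose $\varepsilon$ so small that $\varepsilon+\omega(\varepsilon)<c/(2k)$ and that every $\psi\in\mathcal M$ within $\varepsilon$ of $\phi$ satisfies:

- (a) $\psi(t)\le\sigma_0t$ for $t\le\delta$, which is possible by (1);
- (b) $1-\psi(x)-\psi(y)-\psi(z)\ge\tau$ on the triples just described;
- (c) $\sum_j|\psi[J_j]|\ge2\sigma_1|A_{2\delta}|+c$.

Fix such a $\psi$.

**Step 2: covering.** Call a closed interval $I\subseteq[0,1]$ *light* if it meets $A_r$, $|I|\le\delta$, and $|\psi[I]|\le\sigma_1|I|$. Light intervals lie in $A_{2\delta}$. Let $W$ be the union of the interiors of the sets $\psi[I]$ over all light $I$.

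Any compact subset of $W$ is covered by finitely many of the sets $\psi[I]$. From this finite family, repeatedly discard an interval $I$ that is contained in the union of the others. Since $\psi$ is monotone, this does not change $\bigcup\psi[I]$. At the end no point lies in three of the intervals, so their total length is at most $2|A_{2\delta}|$. Therefore
$$|W|\le2\sigma_1|A_{2\delta}|.$$
By (c), there is an interval $J=J_j$ for which $Z=\psi[J]\setminus W$ has measure at least $c/k$.

**Step 3: perturbation.** Define
$$\eta(t)=\min\{|Z\cap[0,t]|,\ |Z\cap[t,1]|\},\qquad \tilde\psi(x)=\eta(\psi(x))-\eta(\psi(1-x)).$$
The function $\eta$ is 1-Lipschitz and satisfies $0\le\eta(t)\le t$. It is constant on $\psi[I]$ for every light $I$, and $\eta(\psi(x))=0$ for $x\notin J$. Thus $\tilde\psi$ vanishes outside $J\cup(1-J)$, and it satisfies $|\tilde\psi|\le\psi$ and $\tilde\psi(1-x)=-\tilde\psi(x)$.

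Let $\theta=\min\{\tau/3,\ (1-\sigma_0/\sigma_1)/2\}$. The functions $\psi\pm\theta\tilde\psi$ are nonnegative and symmetric, and they vanish at $0$. It remains to check the inequality on a triple $(x,y,z)$. Let $z$ be its smallest entry.

If $z\ge\delta$, then either $\tilde\psi$ vanishes at all three entries, or (b) applies and the slack is at least $\tau\ge3\theta$.

If $z<\delta$, then $\tilde\psi(z)=0$, and
$$\tilde\psi(x)+\tilde\psi(y)=\bigl[\eta(\psi(x))-\eta(\psi(x+z))\bigr]+\bigl[\eta(\psi(y))-\eta(\psi(y+z))\bigr].$$
Across each of $[x,x+z]$ and $[y,y+z]$, the function $\psi$ increases by $\Delta=1-\psi(x)-\psi(y)$. There are two cases.

- If $\Delta\le\sigma_1z$, each of the two intervals is light or misses $J$. So both brackets vanish.
- If $\Delta>\sigma_1z$, the sum of the brackets is at most $2\Delta$ in absolute value. By (a), the slack is $\Delta-\psi(z)\ge(1-\sigma_0/\sigma_1)\Delta\ge2\theta\Delta$.

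Hence $\psi\pm\theta\tilde\psi\in\mathcal M$.

Finally, $\eta(t_0)\ge c/(2k)$ for some $t_0$. Choose $x_0$ with $\phi(x_0)=t_0$. If $|x-x_0|\le\varepsilon$, then $|\psi(x)-t_0|<c/(2k)$, so $\eta(\psi(x))>0$. This forces $x\in J$ and $\tilde\psi(x)>0$. ∎

So if (iv) fails, no extreme cDFF is within $\varepsilon$ of $\phi$. For $q>1/\varepsilon$, the two functions in Proposition C.1 have distinct restrictions to $B_q$. Hence no vertex of $\Phi_C(q)$ is within $\varepsilon$ of $\phi$ either. This proves (i)⇒(iv), (iii)⇒(iv), and the last sentence of the theorem.

### C.2 Sufficiency

We first replace $\phi$ by a bi-Lipschitz approximate inverse. For $0<\alpha<1$, put
$$f=(1-\alpha)\phi+\alpha\,\mathrm{id},\qquad g=(1-\alpha)f^{-1}+\alpha\,\mathrm{id},$$
$$\sigma'=(1-\alpha)\sigma+\alpha,\qquad \Lambda=\frac{1-\alpha}{\sigma'}+\alpha\ge1 .$$

**Lemma C.2.** *(a) We have $g(0)=0$, $g(u)+g(1-u)=1$, and $|\phi(g(u))-u|\le\alpha+\omega(\alpha)$. All difference quotients of $g$ lie in $[\alpha,\Lambda]$.*

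*(b) On every triple, the values of $g$ sum to at least $1$. Equality holds exactly on the images under $f$ of the additive triples of $\phi$.*

*(c) Let $H$ be a Borel set such that $\mu_\phi(A)\le2\sigma|A|$ for all Borel $A\subseteq H$. Then $g'\ge(\Lambda+\alpha)/2$ almost everywhere on $f(H)$.*

*Proof.* The difference quotients of $f$ are at least $\sigma'$. Also $\|f-\phi\|\le\alpha$ and $\|g-f^{-1}\|\le\alpha$. This gives (a).

As in Lemma B.2, the values of $f^{-1}$ on a triple sum to at least $1$. Equality means that they form an additive triple of $f$, or equivalently of $\phi$. This gives (b).

For a Borel set $Y\subseteq f(H)$, we have
$$|Y|=\mu_f(f^{-1}(Y))\le2\sigma'|f^{-1}(Y)|=2\sigma'\int_Y(f^{-1})' ,$$
where the last equality holds because $f^{-1}$ is Lipschitz. So $(f^{-1})'\ge1/(2\sigma')$ almost everywhere on $f(H)$, which is (c). ∎

**Lemma C.3.** *Suppose (iv) holds, and let $\varepsilon>0$. There is a rational ladder of some order $n>1/\varepsilon$ such that level $1$ is tight, at most $\varepsilon n$ levels are bad, and $|\phi(\gamma_i)-i/n|\le\varepsilon$ for all $i$.*

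*Proof.* Fix $\alpha$ with $\alpha+\omega(\alpha)<\varepsilon/2$, and put $G=f(F(\phi))$. Let $P_\delta$ be the compact set of entries of those triples in $[\delta,1]^3$ on which $g$ sums to $1$.

By Lemma C.2(b), the sets $K_\delta=P_\delta\cup(1-P_\delta)$ increase to $(0,1)\setminus G$ as $\delta\downarrow0$. Fix $\delta\in(0,\frac13)$ with
$$|K_\delta|+|G|>1-\varepsilon/2.$$
Below, $n$ is odd and tends to infinity, while $\alpha$ and $\delta$ stay fixed. We start from the ladder $\gamma^0_i=g(i/n)$.

**Step 1: the levels to be moved.** Let
$$E=\{i\in\mathbb Z:\operatorname{dist}(i,nP_\delta)<1\},\qquad D=E\setminus\{i<n/2: n-i\in E\}.$$
For large $n$, we have $E\subseteq[\delta n/2,\ n-\delta n]$. Moreover,
$$D\cap(n-D)=\emptyset,\qquad D\cup(n-D)=E\cup(n-E).$$

For each $i\in E$ there are $j,k\in E$ with
$$i+j+k=n,\qquad \gamma^0_i+\gamma^0_j+\gamma^0_k\le1+\rho,\qquad\text{where }\rho=3\Lambda/n.\tag{5}$$
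To see this, take a triple $(u,u',u'')$ from the definition of $P_\delta$ with $|i-nu|<1$. Let $j$ be an integer nearest to $nu'-(i-nu)/2$, and let $k=n-i-j$. Then $|j-nu'|<1$ and $|k-nu''|<1$. Now (5) follows because $g$ is $\Lambda$-Lipschitz.

A *run* of a set of integers is a maximal block of consecutive elements. If $i\in E$ and $i-1\notin E$, then the interval $(\frac{i-1}n,\frac in)$ misses $P_\delta$ and lies within distance $2/n$ of it. Since $P_\delta$ is compact, the set of points outside $P_\delta$ and within distance $2/n$ of it has measure $o(1)$. So $E$ has $o(n)$ runs, and therefore so does $D$.

**Step 2: moving them.** Put $\kappa=\alpha/2$. Consider the ladders $\gamma$ of order $n$ such that

- $\gamma_i-\gamma_{i-1}\ge\kappa/n$ for all $i$;
- $\gamma_i\le\gamma^0_i$ for $i\in D$;
- $\gamma_i=\gamma^0_i$ for $i\notin E\cup(n-E)$.

They form a polytope containing $\gamma^0$. Let $\gamma$ minimize $\sum_{i\in D}\gamma_i$ over this polytope, and put $e_i=\gamma_i-\gamma^0_i$.

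The indices in (5) satisfy $e_i+e_j+e_k\ge-\rho$. We show by induction on $i$ that
$$e_i\le\rho\Bigl(\frac{2i}{\delta n}-1\Bigr)\qquad\text{for all }i\in E.$$
The right side is nonnegative, so this is clear for $i\in D$. If $i\in E\setminus D$, then $n-i\in E$. Applying (5) to $n-i$ gives $j,k\in E$ with $j+k=i$ and
$$e_i=-e_{n-i}\le e_j+e_k+\rho .$$
The induction hypothesis for $j$ and $k$ now gives the claim for $i$.

Thus $e_i\le2\rho/\delta$ on $E$. Using (5) once more gives $e_i\ge-5\rho/\delta$ on $E$. By symmetry,
$$|e_i|\le C/n\quad\text{for all }i,\qquad\text{where } C=15\Lambda/\delta.\tag{6}$$

**Step 3: most moved levels are tight.** Call $i\in D$ *loose* if it is not an entry of a tight triple of $\gamma$.

Let $i$ be loose. Then $\gamma_i-\gamma_{i-1}=\kappa/n$. Otherwise we could lower $\gamma_i$ and raise $\gamma_{n-i}$ slightly, contradicting minimality.

Furthermore, $i-1$ is not an entry of a tight triple. Suppose that $(i-1,b,c)$ is tight, with $b\ge c$. For large $n$ we have $i\le n-2$, so $b\ge2$. Then
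$$\gamma_i+\gamma_{b-1}+\gamma_c\le(\gamma_{i-1}+\kappa/n)+(\gamma_b-\kappa/n)+\gamma_c=1,$$
so $(i,b-1,c)$ is tight, a contradiction.

Consequently the loose levels in a run of $D$ form an initial segment $i+1,\dots,i+L$, and $\gamma_{i+L}-\gamma_i=L\kappa/n$. On the other hand, $\gamma^0_{i+L}-\gamma^0_i\ge2L\kappa/n$. By (6), $L\le2C/\kappa$. Since $D$ has $o(n)$ runs, all but $o(n)$ levels in $E\cup(n-E)$ are tight.

The set $E\cup(n-E)$ contains $\lfloor nu\rfloor$ for every $u\in K_\delta$. So it has at least $n|K_\delta|$ elements.

**Step 4: most other levels are wide.** By (iv) and Lemma C.2(c), we have $g'(u)>\Lambda/2$ for almost every $u\in G$. Fix such a point $u$, and let $i=\lfloor nu\rfloor$.

The point $u$ is not in the compact set $K_\delta$. So for large $n$, none of $1$, $i-1$, $i$, $i+1$ belongs to $E\cup(n-E)$, and $\gamma=\gamma^0$ at these levels. Hence
$$n(\gamma_{i+1}-\gamma_{i-1})\to2g'(u)>\Lambda\ge n\gamma_1 .$$
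Thus $i$ is wide for all large $n$. By Fatou's lemma, there are at least $(|G|-o(1))n$ wide levels outside $E\cup(n-E)$. Together with Step 3, this leaves at most $\varepsilon n$ bad levels for large $n$.

**Step 5: level 1.** If level $1$ is not tight, lower $\gamma_1$ and raise $\gamma_{n-1}$ until it is. This happens at the latest when $\gamma_1=\gamma_2/2$, and the change is at most $\Lambda/n$. No tight triple and no wide level is lost.

Finally, pass to a rational ladder within $1/n$ that retains the tight triples and wide levels. Then $|\gamma_i-g(i/n)|=O(1/n)$. So Lemma C.2(a) gives $|\phi(\gamma_i)-i/n|\le\varepsilon$ for large $n$. ∎

*End of the proof of Theorem 2.1.* Assume (iv), and take the ladder of Lemma C.3. Let $X=[0,1]$, or $X=B_q$ with $q$ large enough. Lemmas B.1(c) and B.3 give an extreme point $\xi$ of $\mathcal M(X)$ with
$$|\xi-\phi|\le\varepsilon+\frac2n+\frac{\varepsilon n+2}{n-1}\le8\varepsilon\quad\text{on }X.$$
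For $X=[0,1]$, this proves (ii), and hence (i). For $X=B_q$, the interpolation of $\xi$ is a vertex of $\Phi_C(q)$ within $8\varepsilon+\omega(1/q)$ of $\phi$. This proves (iii). ∎

## D Detailed proof of Theorem 3.1

The first step below is the equality-reducing perturbation of [4, Section 3.1], adapted to the inverse function.

Take $g$ and $\Lambda$ from Appendix C.2. By Lemma C.2(c) with $H=[0,1]$, all difference quotients of $g$ lie in $[(\Lambda+\alpha)/2,\Lambda]$. Put $\Lambda'=\Lambda+\alpha/2>1$. Let $\theta>0$ be so small that $(1-\theta)(\Lambda+\alpha)>\Lambda'$.

The functions $\Lambda'u$ and $(1-\theta)g(u)+\theta/2$ agree at a unique point $u_0\in(0,\frac12)$. Define
$$\hat g(u)=\begin{cases}\Lambda'u&\text{if } 0\le u\le u_0,\\ (1-\theta)g(u)+\theta/2&\text{if } u_0\le u\le1-u_0,\\ 1-\Lambda'(1-u)&\text{if } 1-u_0\le u\le1 .\end{cases}$$
Then $\hat g$ is symmetric and $\|\hat g-g\|\le\theta/2$. Its difference quotients lie in $(\Lambda'/2,\Lambda']$.

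Let $n$ be a large multiple of $4$. Put $\gamma_0=0$ and
$$\gamma_{2j}=\hat g(2j/n),\qquad\gamma_{2j-1}=\gamma_{2j}-\Lambda'/n\qquad(1\le j\le n/4).$$
Extend the sequence by $\gamma_{n-i}=1-\gamma_i$. All gaps $\gamma_i-\gamma_{i-1}$ lie in $(0,\Lambda'/n]$. We have $|\gamma_i-\hat g(i/n)|\le\Lambda'/n$ for all $i$, and $\gamma_i=\Lambda'i/n$ for $i\le u_0n-1$.

To see that $\gamma$ is a ladder, let $a+b+c=n$, with $a$ the smallest entry.

- If $a\le u_0n-1$, then $\gamma_{a+b}-\gamma_b\le\Lambda'a/n=\gamma_a$.
- Otherwise, for large $n$, all three entries lie in $(u_0n-1,\ (1-u_0)n]$. Lemma C.2(b) then gives $\gamma_a+\gamma_b+\gamma_c\ge1+\theta/2-O(1/n)>1$.

Since $\gamma_1=\Lambda'/n$, the triples $(1,2j-1,n-2j)$ are tight for $1\le j\le n/4$. Pass to a rational ladder within $1/n$ that retains them. Let $S$ be its staircase for a rational $w$. It is a continuous 2-slope maximal cDFF with rational breakpoints. By Lemmas B.1(c) and C.2(a), it is arbitrarily close to $\phi$ when $\alpha$, then $\theta$, and then $1/n$ are chosen small enough.

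It remains to prove that $S$ is extreme. Suppose $S=(\xi+\xi')/2$ with $\xi,\xi'\in\mathcal M$. Both functions are nondecreasing, so each increment of $\xi$ lies between $0$ and twice the corresponding increment of $S$. Hence $\xi$ is continuous, and it is constant on each tread.

The function $\xi$ is also additive on the triangles of triples in Lemma B.1(b). Apply the Interval Lemma to small rectangles in the interior of each triangle. It shows that $\xi$ is affine, with one common slope, on risers $1$, $2j-1$, and $n-2j$. By symmetry, $\xi$ has the same slope on risers $n-2j+1$ and $2j$. As $j$ ranges over $1,\dots,n/4$, these are all the risers. Since $\xi(0)=0$ and $\xi(1)=1$, we conclude that $\xi=S$. ∎
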